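# The Minimax Regret of Adversarial Communicating MDPs: Three Regimes in States and Diameter

Claude

*Autonomous unpublished manuscript*

## Abstract

In a known communicating MDP with adversarial rewards and full information, regret against the best stationary policy grows as $\sqrt T$, provided the learner can wait at one state. The dependence on the number of states $S$ and the diameter $D$ has been open: the published bounds are $\Omega(\sqrt{ST})$ and $\widetilde O(D^2\sqrt{ST})$. We close this gap up to logarithmic factors. For horizons beyond a fixed polynomial in $S$ and $D$, the minimax regret is
$$\widetilde\Theta\Big(\sqrt{\big(S+D\sqrt{S\min\{S,D\}}\big)\,T}\Big).$$
The upper bound $\widetilde O(\sqrt{DST})$ holds at every horizon. For lazy MDPs the minimax regret is $\widetilde\Theta(S^{1/4}\sqrt{DT})$. The lower bounds come from a random clock built into a stationary policy. The upper bounds show that every stationary policy is, up to negligible error, a mixture of randomly delayed trajectories, and use effective resistances to limit how concentrated the delays can be.

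## 1 Introduction

Online MDPs model continuing control tasks with fixed dynamics and arbitrarily changing rewards (Even-Dar, Kakade, and Mansour 2009). If all policies mix quickly, each is summarized by its stationary distribution. In a communicating MDP this summary fails. A stationary policy can cycle, or drift through its states over the whole horizon, and so keep time with the rewards.

Chandrasekaran and Tewari (2021) showed that $\sqrt T$ regret remains possible if one state has a "do nothing" action. Their bound is $\widetilde O(D^2\sqrt{ST})$, and their lower bound is $\Omega(\sqrt{ST\log A})$ for $A$ actions. The factor $\sqrt S$ in the upper bound comes from counting policies. The factor $D^2$ is the time needed to rejoin a policy at the correct moment. The lower bound does not say how these two costs interact.

We make three contributions. First, we construct MDPs in which a stationary policy makes many separately timed choices, each expensive for the learner to revise. Second, we reduce the upper bound to $\widetilde O(\sqrt{DST})$ at every horizon and refine it to match the construction at long horizons. Third, we identify the role of periodicity: when every action holds the state with probability at least $1/2$, the exponent of $S$ is $1/4$. Complete proofs are in the appendices.

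## 2 Setup, Related Work, and Comparison

The learner knows the kernel $P$ and the initial state. An oblivious adversary fixes reward functions $r_1,\dots,r_T:\mathcal S\times\mathcal A\to[0,1]$. In round $t$ the learner sees $s_t$, plays $a_t$, earns $r_t(s_t,a_t)$, observes $r_t$, and moves to $s_{t+1}\sim P(\cdot\mid s_t,a_t)$. Regret is
$$\mathcal R_T=\max_\pi\mathbb E^\pi\sum_{t=1}^Tr_t(s_t,a_t)-\mathbb E\sum_{t=1}^Tr_t(s_t,a_t),$$
where $\pi$ is stationary and starts from the same state. Our upper bounds allow randomized $\pi$, and our lower bounds use only deterministic $\pi$.

The diameter is the maximum, over ordered pairs of states, of the least expected time to travel from one to the other. A *parking state* $s_\circ$ has an action $a_\circ$ with $P(s_\circ\mid s_\circ,a_\circ)=1$. An MDP is *lazy* if $P(s\mid s,a)\ge1/2$ for all $s,a$.

**Definition 1 (Minimax regret).** For positive integers $S,A,D$, let $\mathfrak R_T=\sup_M\inf_{\rm learner}\sup_r\mathcal R_T$. Here $M$ ranges over MDPs with at most $S$ states, at most $A$ actions, diameter at most $D$, and a parking state. Restricting $M$ to lazy MDPs gives $\mathfrak R_T^{\rm lazy}$. We write
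$$\Gamma=S+D\sqrt{S\min\{S,D\}}.$$

The letters $c,C,C_0$ denote positive universal constants, and $\widetilde O$ hides a fixed power of $\log(SAT)$.

Earlier work treats uniformly mixing MDPs (Even-Dar, Kakade, and Mansour 2009) and deterministic MDPs (Arora, Dekel, and Tewari 2012; Dekel and Hazan 2013). The parking assumption is from Chandrasekaran and Tewari (2021). Dai, Luo, and Chen (2022) use it under bandit feedback. Recent minimax results for adversarial MDPs (Li and Tsuchiya 2026) concern episodic problems, where resets keep the learner and comparator synchronized.

| Result | Regret | Conditions |
|---|---|---|
| Chandrasekaran and Tewari, upper | $\widetilde O(D^2\sqrt{ST})$ | parking state |
| Chandrasekaran and Tewari, lower | $\Omega(\sqrt{ST\log A})$ | directed cycle |
| This work, upper | $\widetilde O(\sqrt{DST})$ | every horizon |
| This work, small diameter | $\widetilde\Theta(\sqrt{ST})$ | $D\le S^{1/3}$ |
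| This work, intermediate diameter | $\widetilde\Theta(D^{3/4}S^{1/4}\sqrt T)$ | $S^{1/3}\le D\le S$ |
| This work, large diameter | $\widetilde\Theta(\sqrt{DST})$ | $D\ge S$ |
| This work, lazy | $\widetilde\Theta(S^{1/4}\sqrt{DT})$ | lazy kernel |

*Table 1: Known kernel and full information. Our rows refer to Definition 1. Theorems 2 and 3 give the size and horizon conditions.*

Several ingredients are classical.

- Writing an independent sum as a mixture of sums of two-point variables is the device behind the Kolmogorov–Rogozin inequality. Adding level sets of a characteristic function follows Halász (1977).
- Dmitriev and Dynkin (1946) and Karpelevich (1951) restricted the location of individual eigenvalues of stochastic matrices. We need to count approximate eigenvalues.
- Cohen et al. (2016) compare a directed Laplacian with its symmetrization. Lemma 8 is a comparison of this kind for subspaces of a given dimension.
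- Aldous and Shepp (1987) and Norris, Peres, and Zhai (2017) prove related limits on the timing precision of finite chains.
- Our lower bound uses a navigation tree and charges navigation time within the MDP, as is done for stochastic rewards (Jaksch, Ortner, and Auer 2010; Shihab, Al Ahsan, and Swaqeeb 2026).

## 3 A Finite-Horizon Lower Bound

Assume $S\ge64$ and $D\ge16\log_2S$. Table 2 lists the parameters. We may take $T$ to be a multiple of $B$ by giving zero reward in any leftover rounds.

| Quantity | Symbol | Value |
|---|---|---|
| Mean entry time | $d$ | $\lfloor D/8\rfloor$ |
| Ring length | $\ell$ | $\min\{d,\lfloor S/32\rfloor\}$, or $1$ in the lazy case |
| Number of stages | $n$ | largest power of two with $6n\ell\le S$ |
| Reward block length | $B$ | $d\ell$ |
| Tick probability | $p$ | $4n/T$ |

*Table 2: Parameters of the construction.*

A ring state $(i,\sigma,z)$ has a stage $i\in\{0,\dots,n-1\}$, a track $\sigma\in\{+1,-1\}$, and a position $z\in\mathbb Z_\ell$. The other states form a complete binary tree with one leaf for each pair $(i,\sigma)$. The actions are $+1$, $-1$, and $\circ$.

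- In a ring, action $\sigma'\in\{\pm1\}$ advances $z$ by one. If $i<n-1$, then with probability $p$ a *tick* also changes $(i,\sigma)$ to $(i+1,\sigma')$. Action $\circ$ leads to the root with probability $1/2$ and otherwise only advances $z$.
- At an internal tree vertex, $\pm1$ leads to the corresponding child with probability $1/2$.
- At leaf $(i,\sigma)$, $\pm1$ leads with probability $1/d$ to a uniformly random position of ring $(i,\sigma)$.
- At any tree vertex, $\circ$ leads to the root with probability $1/2$.

All remaining probability at tree vertices is a self-loop, so the root is a parking state. The initial state is $(0,+1,1)$.

A state is *on time* in round $t$ if it is a ring state with $z\equiv t\pmod\ell$. Divide time into blocks of length $B$, and draw an independent uniform sign $\xi_b$ for each block. In block $b$, an on-time state on track $\sigma$ earns $(3+\sigma\xi_b)/4$. Every other state earns zero.

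**Theorem 2 (Lower bounds).** Let $S\ge64$, $A\ge3$, $D\ge16\log_2S$, and $T\ge CDS^{3/2}$. Then
$$\mathfrak R_T\ge c\sqrt{\Gamma T},\qquad \mathfrak R_T^{\rm lazy}\ge cS^{1/4}\sqrt{DT}.$$
If $D\ge S$, the first inequality needs only $T\ge CDS$.

**Proof roadmap.** Leaving a ring and returning on time takes about $d\ell$ rounds, so reacting to $\xi_b$ through the tree does not pay. A stationary policy stays on time and picks one track for each stage. Each stage occurs within a predictable interval of length about $T/\sqrt n$. Choosing the tracks in hindsight then gains order $n^{1/4}\sqrt{BT}$. A separate cycle gives the term $\sqrt{ST}$. Appendix A has the details.

## 4 Upper Bounds from Random Delays

**Theorem 3 (Upper bounds).** For all $S,A,D,T$,
$$\mathfrak R_T=\widetilde O(\sqrt{DST}),\qquad \mathfrak R_T^{\rm lazy}=\widetilde O(S^{1/4}\sqrt{DT}).$$
If $T\ge S^{12}$, then also $\mathfrak R_T=\widetilde O(\sqrt{\Gamma T})$.

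The learner works in phases $[N,2N)$, with $N$ a power of two. Put $\lambda=\log_2N$ and $m=2000\lambda^3$. We write $x\lesssim y$ for $x\le C\lambda^Cy$.

**Flows and delays.** For a measure $q$ on state–action pairs, let $\bar q$ be its state marginal and $qP$ the resulting next-state measure. A *flow* is a sequence of state–action distributions $(w_v)_{N/2<v<2N}$ with $\bar w_{v+1}=w_vP$. Flows describe arbitrary time-dependent policies.

A *delay law* $\beta$ is the distribution of $\sum_{i=1}^m\epsilon_iu_i$. Here the $\epsilon_i$ are independent fair bits, and the $u_i$ are nonnegative integers with $\sum_iu_i<N/2$. There are at most $N^m$ delay laws. The corresponding delayed flow is
$$(\beta*w)_t=\sum_j\beta(j)\,w_{t-j},\qquad N\le t<2N.$$

**Definition 4 (Cost of a delay law).** Let $\beta^*(v)=\max_{|j|\le4D}\beta(v+j)$ and $\sigma_B=\|\beta*\mathbf 1_{[0,B)}\|_2/B$. Set
$$\operatorname{cost}(\beta)=\min_{8D\le B\le N}\Big\{NB\sigma_B^2+ND\sigma_B\|\beta^*\|_2+D\|\beta^*\|_1\Big\}.$$

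The first term pays for learning $w$, the second for following the updates in the MDP, and the third for moving between delay laws.

**Lemma 5 (Stationary policies have cheap delays).** Let $N\ge C_0DS$. For every stationary policy and reward sequence, there are a delay law $\beta$ and a flow $w$ with
$$\mathbb E^\pi\sum_{t=N}^{2N-1}r_t(s_t,a_t)\le\sum_{t=N}^{2N-1}\langle r_t,(\beta*w)_t\rangle+4,$$
such that:

1. $\operatorname{cost}(\beta)\lesssim DS$;
2. $\operatorname{cost}(\beta)\lesssim D\sqrt S$ if the MDP is lazy;
3. $\operatorname{cost}(\beta)\lesssim S+D^{3/2}S^{1/2}$ if $N\ge S^{11}$.

The next lemma is the only place where the upper bound uses the parking state.

**Lemma 6 (Tracking).** Let $(q_t)_{N\le t<2N}$ be nonnegative state–action measures of mass at most one, determined by the rewards. Suppose that $q_{t+2D}$ is known at the start of round $t$, and that $q_t=0$ for $t\le N+2D(\lambda+1)$. Define the *defect* $\delta_t=\bar q_t-q_{t-1}P$ for $N<t<2N$, and $\delta_t=0$ otherwise. Suppose that
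$$\sum_y\max_{t\in W}|\delta_t(y)|\le\varepsilon\tag{1}$$
for every interval $W$ of at most $4D+1$ rounds. Then, from any state in round $N$, the learner can earn at least $\sum_t\langle r_t,q_t\rangle-18D\varepsilon N-1$ in expectation during the phase.

**Lemma 7 (Competing with delayed flows).** Let $N\ge8D$ and $V\ge D$. There is a strategy for the phase that, from any starting state, has expected reward at least
$$\sum_{t=N}^{2N-1}\langle r_t,(\beta*w)_t\rangle-\widetilde O(\sqrt{VN})$$
for every flow $w$ and every delay law of cost at most $V$.

**Proof roadmap.** To prove Lemma 5, we record the comparator's state at $m$ random times and hide the times. Symmetrization turns the remaining uncertainty about elapsed time into a delay law. Its Fourier transform is negligible away from the approximate eigenfrequencies of the comparator's chain, which we count with effective resistances. Lemma 6 keeps a small reserve of probability at the parking state and uses it to repair defects. Lemma 7 learns a flow for each delay law and aggregates the results. Appendix B proves the lemmas and sums over phases.

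**How to read the three regimes.** A policy with $n$ stages of period $\ell$ needs about $n\ell$ states and distinguishes about $\sqrt n$ parts of the horizon. Joining it at the right position costs about $D\ell$ rounds when $\ell\le D$. The product of these quantities is $D\sqrt{S\ell}$, which is largest at $\ell=\min\{S,D\}$. Lemma 5 shows that other stationary policies cannot do substantially better, apart from the additive term $S$.

## 5 Discussion and Limitations

Theorems 2 and 3 determine the polynomial dependence on $S$ and $D$. The earlier lower bound is tight up to logarithms for $D\le S^{1/3}$, and the diameter has a polynomial effect beyond that point.

We have not optimized the logarithmic factors. For non-lazy MDPs with $D<S$, the matching upper bound requires $T\ge S^{12}$, and shorter horizons remain open. The learner enumerates $\exp(O(\log^4T))$ delay laws, so we do not claim polynomial running time. The results assume a known kernel, full information, and an oblivious adversary.

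## Appendix A: Lower-Bound Proofs

### A.1 State budget and diameter

The construction has $2n\ell+4n-1\le S$ states, with $n\ge4$ and $n>S/(12\ell)$. Since $n^{3/2}B\le DS^{3/2}/\sqrt\ell$, either horizon condition in Theorem 2 makes $T/(n^{3/2}B)$ exceed any required constant. In particular, $p\ell\le pB\le1/2$. For $\ell=1$, the kernel is lazy.

To reach a ring state, go to the root, descend to the appropriate leaf, enter the ring, and advance to the target. Start again if a tick intervenes, which has probability at most $p\ell\le1/2$. The expected time is at most
$$2(2+2\log_2S+d+\ell)\le8\log_2S+4d\le D.$$
Tree states are reached by the first two steps alone.

### A.2 The learner's reward

Fix a block $b$. Let $U$ count its rounds in which the learner is not on time. Let $\sigma_0$ be the learner's track in the first round of the block, or $+1$ if it is in the tree. This sign is independent of $\xi_b$.

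A learner that is not on time can become so only by entering from a leaf. This has probability at most $1/(d\ell)=1/B$ per such round. Let $E$ be the event that such an entry or a tick occurs during the block. Then $\mathbb P(E)\le\mathbb EU/B+pB$.

Outside $E$, all on-time rounds of the block have track $\sigma_0$. The block reward is therefore at most
$$\frac{B-U}2+\frac B2\big(\mathbf 1\{\sigma_0=\xi_b\}+\mathbf 1_E\big).$$
In expectation the terms in $\mathbb EU$ cancel, leaving $3B/4+pB^2/2$. Every learner thus earns at most $3T/4+2nB$ in expectation.

### A.3 The comparator's reward

Given signs $\sigma_1,\dots,\sigma_{n-1}$, consider the policy that plays $\sigma_{i+1}$ in stage $i<n-1$ and $+1$ in the last stage. It is always on time, and its stage process does not depend on the signs. Let $W_{b,i}$ be its expected number of rounds in stage $i$ during block $b$. Its expected reward is
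$$\frac{3T}4+\frac14\sum_{i=0}^{n-1}\sigma_i\sum_b\xi_bW_{b,i},\qquad\sigma_0=+1.$$
Khintchine's inequality states that $\mathbb E|\sum_b\xi_bx_b|\ge\|x\|_2/\sqrt2$. Averaged over $\xi$, the best of these policies therefore earns at least
$$\frac{3T}4+\frac1{4\sqrt2}\sum_{i\ge1}\|W_{\cdot,i}\|_2.$$

The time of the $i$th tick has mean $i/p$ and variance at most $n/p^2$. With probability at least $3/4$, it is within $2\sqrt n/p$ of its mean. Independently, with probability at least $1/2$, the stage then lasts at least $\lceil1/(2p)\rceil$ rounds. So the expected time spent in stage $i$ during
$$\big((i-2\sqrt n)/p,\ (i+3\sqrt n)/p\big]$$
is at least $3/(16p)$. This interval ends by round $T$ and meets at most $7\sqrt n/(pB)$ blocks. Cauchy–Schwarz gives
$$\|W_{\cdot,i}\|_2\ge\frac3{16p}\sqrt{\frac{pB}{7\sqrt n}}\ge c\,n^{-3/4}\sqrt{BT}.$$

### A.4 Proof of Theorem 2

By A.2 and A.3, every learner has regret at least $cn^{1/4}\sqrt{BT}-2nB$ on some reward sequence. The horizon condition makes the second term at most half of the first. The regret is therefore at least a constant times $\sqrt{D\sqrt{S\ell}\,T}$. Taking $\ell=1$ proves the lazy bound. The other choice of $\ell$ gives the second term of $\Gamma$.

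For the first term, we add a tree to the cycle of Chandrasekaran and Tewari (2021). Take a complete binary tree with $k$ leaves, where $S/4<k\le S/2$. Action $\circ$ always leads to the root. Actions $\pm1$ select a child at internal vertices, and both lead to the next leaf in cyclic order at leaves. The diameter is at most $1+\log_2k$.

Start at a leaf and let $r_t(s,a)=\mathbf 1\{a=\xi_t\}$, with independent uniform signs $\xi_t$. Any learner earns at most $T/2$ in expectation. A stationary policy can pick the better sign for each residue of $t$ modulo $k$. By Khintchine's inequality, it gains at least $ck\sqrt{T/k}$ over $T/2$, which is of order $\sqrt{ST}$. Taking the worse of the two MDPs proves the theorem. ∎

## Appendix B: Upper-Bound Proofs

### B.1 Approximate eigenfrequencies

In B.1–B.5, fix a stationary policy $\pi$ with transition matrix $Q$ on $S$ states. Assume $N\ge C_0DS$ with $C_0$ sufficiently large. Set
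$$h=5\lambda,\qquad\kappa=\frac{8mh\lambda}N,\qquad M=(1-\kappa)Q,\qquad\mu=\mathbf 1^\top(I-M)^{-1}.$$
Then $1/N\le\kappa\le1/64$ and $\kappa\lesssim1/N$. Also $1\le\mu(y)\le S/\kappa\le N^2$ and $\mu M\le\mu$.

We use the inner product $\langle f,g\rangle=\sum_y\mu(y)f(y)\overline{g(y)}$. By Jensen's inequality, $M$ is a contraction in this norm.

Frequencies lie in $\mathbb R/\mathbb Z$. Write $e(\theta)=e^{2\pi i\theta}$, $\|\theta\|$ for the distance to the nearest integer, and $|\cdot|$ for the Lebesgue measure of a set. Recall that $|1-e(\theta)|\ge4\|\theta\|$. Define the closed symmetric set
$$\Lambda=\{\theta:\ \|Mf-e(\theta)f\|\le2\kappa\text{ for some unit vector }f\}.$$
We call such an $f$ a *witness* for $\theta$.

### B.2 An area inequality

We use three standard facts about effective resistance $\Omega$ in a connected network (Lyons and Peres 2016).

- It is a metric.
- It satisfies $|f(y)-f(z)|^2\le\Omega(y,z)\,\mathcal E(f)$, where $\mathcal E$ is the Dirichlet energy.
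- The sum over edges of conductance times effective resistance is the number of vertices minus one (Foster's theorem).

**Lemma 8.** Let $H=M^\ell$ with $\ell\ge1$. Suppose that
$$\operatorname{Im}\langle Hf,f\rangle\ge\tau\operatorname{Re}\langle(I-H)f,f\rangle$$
on a complex subspace of dimension $k$. Then $k\tau\le S\lceil\log_2(S+1)\rceil$.

*Proof.* Add a vertex $0$, at which all functions vanish. Put
$$F(y,z)=\mu(y)H(y,z),\quad F(y,0)=\mu(y)\big(1-H\mathbf 1(y)\big),\quad F(0,z)=\mu(z)-\mu H(z).$$
This is a nonnegative circulation. The network with conductances $F(y,z)+F(z,y)$ is connected because $F(y,0)>0$. Its energy is
$$\mathcal E(f)=\sum_{y,z}F(y,z)|f(y)-f(z)|^2=2\operatorname{Re}\langle(I-H)f,f\rangle,$$
and Foster's theorem gives $\sum_{y,z}F(y,z)\Omega(y,z)=S$.

Choose an $\mathcal E$-orthonormal basis $f_1,\dots,f_k$ of the subspace, and set $v_y=(f_1(y),\dots,f_k(y))\in\mathbb C^k$. Applying the energy inequality to all unit combinations of the basis gives $\|v_y-v_z\|^2\le\Omega(y,z)$. With $\alpha(u,v)=\operatorname{Im}(u^*v)$, the hypothesis implies
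$$\frac{k\tau}2\le\sum_{y,z}F(y,z)\,\alpha(v_y,v_z).\tag{2}$$

For a closed sequence of vertices, call the sum of $\alpha(v_y,v_z)$ over consecutive pairs its *area*, and the sum of $\Omega(y,z)$ its *length*. Antisymmetry and real bilinearity give
$$\big|\alpha(v_x,v_y)+\alpha(v_y,v_z)-\alpha(v_x,v_z)\big|=\big|\alpha(v_y-v_x,v_z-v_y)\big|\le\frac{\Omega(x,y)+\Omega(y,z)}2.$$
Deleting every second vertex therefore changes the area by at most half the length. By the triangle inequality, it does not increase the length.

Let $j=\lceil\log_2(S+1)\rceil$. Pad a simple cycle to $2^j$ vertices by repetition and halve it $j$ times. The final area is zero, so the original area is at most $j/2$ times the original length. The circulation $F$ is a nonnegative combination of simple cycles. Hence the right side of (2) is at most $jS/2$. ∎

### B.3 Counting frequencies

**Lemma 9.** Let $\varepsilon_0=3S\sqrt\kappa$.

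**(a)** $|\Lambda|\lesssim S/N$.

**(b)** Every $\theta\in\Lambda$ is within $\varepsilon_0$ of a fraction with denominator at most $S$.

**(c)** For every integer $\ell\ge1$ and all $0<\psi_1\le\psi_2\le1/8$,
$$\big|\{\theta\in\Lambda:\psi_1\le\|\ell\theta\|\le\psi_2\}\big|\lesssim\frac SN\Big(\psi_2+\frac{\ell\kappa}{\psi_1}\Big).$$

**(d)** If the MDP is lazy, then $|\Lambda|\lesssim\sqrt S/N$.

*Proof of (a).* The form $\langle f,g\rangle-\langle Mf,Mg\rangle$ is positive semidefinite, and its diagonal value at a witness is at most $4\kappa$. Let $f,g$ be witnesses for $\theta,\theta'$. By Cauchy–Schwarz, the form has modulus at most $4\kappa$ at $(f,g)$. Also $\langle Mf,Mg\rangle$ is within $4\kappa$ of $e(\theta-\theta')\langle f,g\rangle$. Thus
$$|\langle f,g\rangle|\le\frac{2\kappa}{\|\theta-\theta'\|}.$$

Put $\Delta=800\kappa\lambda$. For witnesses of $\Delta$-separated frequencies, the absolute off-diagonal entries in each row of the Gram matrix sum to at most $4\kappa(1+\ln N)/\Delta\le1/100$. The Gram matrix is therefore within $1/100$ of the identity in operator norm, and there are at most $S$ such frequencies. A maximal separated set gives $|\Lambda|\le2S\Delta$.

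*Proof of (b).* We may assume $S\sqrt\kappa<1/6$, since otherwise the claim is trivial. For a witness $f$, expanding the square gives
$$\sum_{y,z}\mu(y)M(y,z)|f(z)-e(\theta)f(y)|^2\le4\kappa.\tag{3}$$
Give each path $y_0,\dots,y_S$ the weight $\mu(y_0)\prod_jM(y_{j-1},y_j)$. Let $g_j=e(-j\theta)f(y_j)$ and $U=\sum_j|g_j-g_{j-1}|$.

By (3) and $\mu M\le\mu$, the weighted sum of $U^2$ is at most $4S^2\kappa$. The weighted sum of $|g_0|^2$ is $(1-\kappa)^S\ge1/2$. So some path has $g_0\ne0$ and
$$U\le S\sqrt{8\kappa}\,|g_0|\le|g_0|/2.$$
This path has $y_i=y_j$ for some $i<j$. Then $|g_i|\,|1-e((j-i)\theta)|=|g_j-g_i|\le U$, while $|g_i|\ge|g_0|/2$. Hence $\|(j-i)\theta\|\le\varepsilon_0$.

*Proof of (c).* By symmetry and dyadic summation, it suffices to treat $\ell\theta\in[\psi,2\psi]$ modulo one, with $\psi\le1/8$. If $\ell\kappa>\psi/2$, use (a). Otherwise take a maximal $\Delta$-separated set $\theta_1,\dots,\theta_k$ of these frequencies. Let $X$ have their witnesses as columns, and put $H=M^\ell$.

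Since $M$ is a contraction,
$$HX=X\Theta+E,\qquad\Theta=\operatorname{diag}\big(e(\ell\theta_j)\big),$$
where each column of $E$ has norm at most $2\ell\kappa$. At most $4k/9$ singular values of $E$ exceed $3\ell\kappa$. So on a subspace of codimension at most $4k/9$, every unit vector $x$ satisfies
$$\operatorname{Im}\langle HXx,Xx\rangle\ge\operatorname{Im}\big(x^*(\Theta-I)x\big)-\frac{\|\Theta-I\|}{100}-4\ell\kappa\ge4\psi-\frac{4\pi\psi}{100}-2\psi\ge\psi.$$

The form $x\mapsto\operatorname{Re}\langle(I-H)Xx,Xx\rangle$ is positive semidefinite. Its diagonal entries are at most $80\psi^2+2\ell\kappa$. By its trace, it is at most $320(\psi^2+\ell\kappa)\|x\|^2$ on a subspace of codimension at most $k/4$.

The two subspaces intersect in dimension at least $k/4$, and $X$ is injective. Lemma 8 gives $k\lesssim S(\psi+\ell\kappa/\psi)$. The frequencies in question have measure at most $2k\Delta$.

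*Proof of (d).* The terms with $y=z$ in (3) give $\|\theta\|\le\sqrt\kappa$ for all $\theta\in\Lambda$. Let $\psi_1=\kappa\sqrt S$. If $\psi_1\ge\sqrt\kappa$, then $|\Lambda|\le2\psi_1$. Otherwise $\sqrt\kappa<1/\sqrt S$, and (c) with $\ell=1$ and $\psi_2=\sqrt\kappa$ bounds the part of $\Lambda$ outside $[-\psi_1,\psi_1]$. ∎

### B.4 Extracting a delay law

Let $X_1,\dots,X_m$ be independent of each other and of the policy's trajectory. Each is a sum of $h$ independent geometric variables with mass function $\kappa(1-\kappa)^j$, $j\ge0$. Let $Y_i$ be the state at time $1+X_1+\dots+X_i$, and write $Y=(Y_0,\dots,Y_m)$.

Put $R_\theta=\kappa(I-e(-\theta)M)^{-1}$. By the Markov property, the $X_i$ are independent given $Y$, with
$$\mathbb E[e(-\theta X_i)\mid Y]=\frac{R_\theta^h(Y_{i-1},Y_i)}{R_0^h(Y_{i-1},Y_i)}.\tag{4}$$

Given $Y$, draw a copy $(X_i')$ of $(X_i)$, independently of everything else. Let $u_i=|X_i-X_i'|$ and $o=\sum_i\min(X_i,X_i')$. Let $Z$ consist of $Y$ and the unordered pairs $\{X_i,X_i'\}$. Given $Z$, the sum $\sum_iX_i$ is distributed as $o+\sum_i\epsilon_iu_i$ with independent fair bits $\epsilon_i$. Let $\beta$ be the law of $\sum_i\epsilon_iu_i$.

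Define
$$\rho(\theta)=\Big(\sum_i\|u_i\theta\|^2\Big)^{1/2}.$$
We claim that, with probability at least $1-4/N$,
$$\sum_i\max(X_i,X_i')<N/2\qquad\text{and}\qquad\rho(\theta)\ge\sqrt m/7\ \text{ for all }\theta\notin\Lambda.\tag{5}$$

Each geometric variable is at least $N/(4mh)$ with probability at most $e^{-2\lambda}\le N^{-2}$. Since $(X_i')$ has the same law as $(X_i)$, the first condition fails with probability at most $2/N$.

Except with probability $mS/N^3\le1/N$, all denominators in (4) are at least $N^{-3}$. Fix such a $Y$ and some $\theta\notin\Lambda$. Then $\|R_\theta\|\le1/2$, so
$$|R_\theta^h(y,z)|\le2^{-h}\sqrt{\mu(z)/\mu(y)}\le N^{-4}.$$
Thus (4) has modulus at most $1/2$, and $\mathbb E[1-\cos(2\pi u_i\theta)\mid Y]\ge3/4$. By Hoeffding's inequality, $\sum_i(1-\cos(2\pi u_i\theta))\ge m/2$ except with probability $e^{-m/32}$. This implies $\rho(\theta)^2\ge m/40$.

Take a union bound over a maximal $N^{-2}$-separated subset of the complement of $\Lambda$. It costs at most $N^2e^{-m/32}\le1/N$. Under the first condition in (5), $\rho$ is $N$-Lipschitz, which extends the bound to the whole complement. This proves the claim.

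The event (5) depends only on $Z$. When it holds, $\beta$ is a delay law and
$$w_v(s,a)=Q^{v-1-o}(Y_m,s)\,\pi(a\mid s),\qquad N/2<v<2N,$$
is a flow. By the Markov property, the law of $(s_t,a_t)$ given $Z$ is then exactly $(\beta*w)_t$ throughout the phase.

The complement of (5) contributes at most $4$ to the policy's expected reward. Hence some $Z$ satisfying (5) gives the reward inequality in Lemma 5. We fix this $Z$.

### B.5 The cost bounds in Lemma 5

Let $G=\{\theta:\rho(\theta)\le2\sqrt\lambda\}$. This closed symmetric set contains $[-1/N,1/N]$. Outside $G$,
$$|\widehat\beta(\theta)|=\prod_i|\cos(\pi u_i\theta)|\le e^{-\rho(\theta)^2}\le N^{-4}.$$
The function $\rho$ is subadditive, and $6\lambda^{3/2}<\sqrt m/7$. So (5) implies that
$$\text{every sum of at most }3\lambda\text{ elements of }G\text{ lies in }\Lambda.\tag{6}$$

Write $K=N|G|$ and $K_B=N|G\cap[-1/B,1/B]|$. For $8D\le B\le N$, we have $1\le K_B\le K\le N|\Lambda|$. Partition the circle into $4D$ equal arcs, and let $a$ count those that meet $G$.

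**Norm estimates.** Esseen's inequality (Esseen 1966) states that every real random variable $U$ satisfies
$$\mathbb P(|U|\le B)\le CB\int_{-1/B}^{1/B}|\mathbb E\,e(\theta U)|\,d\theta.$$
For independent $J,J'\sim\beta$, we have $B^2\sigma_B^2\le B\,\mathbb P(|J-J'|<B)$. Therefore $N\sigma_B^2\le CK_B$.

Fourier inversion gives $\|\beta\|_2^2\le\|\beta\|_\infty\le2K/N$. The support of $\beta^*$ has at most $N$ points, so $\|\beta^*\|_1\le\min\{8D+1,2K\}$.

Next split $\beta$ into its Fourier restrictions to the $a$ arcs and a remainder of $\ell_2$ norm at most $N^{-4}$. After modulation, each restriction $g$ has spectrum in $[-1/(8D),1/(8D)]$. Its first difference then has norm at most $2\pi\|g\|_2/(8D)$. Summing $8D$ differences gives
$$\Big\|\max_{|j|\le4D}|g(\cdot+j)|\Big\|_2\le(1+2\pi)\|g\|_2.$$
The restrictions are orthogonal, and the remainder contributes at most $\sqrt{8D+1}\,N^{-4}$. Cauchy–Schwarz gives $N\|\beta^*\|_2^2\le CaK$. Altogether,
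$$\operatorname{cost}(\beta)\le C\Big(BK_B+D\sqrt{aKK_B}+D\min\{D,K\}\Big).\tag{7}$$

**Parts 1 and 2.** Take $B=8D$. Choose a point of $G$ in each of the $a$ arcs, and translate $G\cap[-1/B,1/B]$ by these points. The translates lie in $\Lambda$ by (6), and no frequency is covered more than three times. Thus $aK_B\le3N|\Lambda|$, and (7) is at most $CDN|\Lambda|$. Lemma 9(a) and (d) give the two bounds.

**Part 3: a common denominator.** Assume $N\ge S^{11}$. Then $S^4\varepsilon_0\lesssim N^{-1/22}$. For sufficiently large $C_0$, this is smaller than each fixed inverse power of $\lambda$ needed below.

By Lemma 9(b), assign to each $\theta\in G$ a reduced fraction $\bar\theta$ within $\varepsilon_0$ of it, with denominator at most $S$. We claim that the least common multiple $\ell$ of these denominators is at most $S^2$.

Suppose not. Choose $\theta_1,\dots,\theta_j\in G$, each increasing the least common multiple, until its value $L$ first exceeds $S^2$. Each increase is by a factor between $2$ and $S$. Thus $j\le2\log_2S+1\le3\lambda$ and $L\le S^3$.

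Every maximal prime power dividing $L$ divides the denominator of some $\bar\theta_i$. Of any two subset sums differing by $\bar\theta_i$, at least one has a reduced denominator divisible by that prime power. A uniformly random subset sum therefore has expected log-denominator at least $\frac12\log L>\log S$.

So some subset sum has denominator in $(S,S^3]$. Its distance from every fraction with denominator at most $S$ is at least $S^{-4}$. But by (6) and Lemma 9(b), it is within $(j+1)\varepsilon_0<S^{-4}$ of such a fraction. This contradiction proves the claim. In particular, $\|\ell\theta\|\le\ell\varepsilon_0$ for all $\theta\in G$.

**Part 3: the low frequencies.** Let $\theta_0=\max(G\cap[0,\varepsilon_0])>0$. For every $\theta\in G$, at least one of $\theta$ and $\theta+\theta_0$ belongs to
$$\Lambda'=\{\vartheta\in\Lambda:\ \ell\theta_0/2\le\|\ell\vartheta\|\le2\ell\varepsilon_0\}.$$
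Hence $|G|\le2|\Lambda'|$, and Lemma 9(c) gives
$$K\lesssim S^3\varepsilon_0+\frac{S\kappa}{\theta_0}.$$
The first term, including its logarithmic factor, is at most $1/2\le K/2$. Therefore $N\theta_0\lesssim S/K$.

The part of $G$ in $[-\varepsilon_0,\varepsilon_0]$ has measure at most $2\theta_0$. If $\varepsilon_0\le1/B$, bound the part with $\varepsilon_0\le\|\theta\|\le1/B$ by Lemma 9(c) with multiplier one, using $\kappa/\varepsilon_0\le\varepsilon_0\le1/B$. In either case,
$$K_B\lesssim\frac SK+\frac SB.$$

Choose $B=\max\{8D,\lceil K\rceil\}\le N$. Then $KK_B\lesssim S$, and $K_B\le K$ gives $K_B\lesssim\sqrt S$. We also have $a\le4D$ and $\min\{D,K\}\le\sqrt{DK}\lesssim\sqrt{DS}$. Substituting into (7) yields $\operatorname{cost}(\beta)\lesssim S+D^{3/2}S^{1/2}$. This completes the proof of Lemma 5. ∎

### B.6 Proof of Lemma 6

Let $\zeta=18D\varepsilon+1/N$. We may assume $\zeta<1$.

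The learner has four modes: following, parked, outbound to a specified state, and returning. It starts in the returning mode. The sequence $q$ is deterministic because the rewards are fixed in advance. Given its state in round $N$, the learner can therefore compute the joint law of its state and mode. By tossing a suitable coin, it can move any available amount of probability between modes.

Write $x_+$ and $x_-$ for positive and negative parts. At the start of round $t$, the learner makes these changes in order.

1. Returning mass at $s_\circ$ becomes parked.
2. For each $y$, parked mass $\phi_t(y)=2\max_{0\le j\le2D}\delta_{t+j}(y)_+$ becomes outbound to $y$.
3. Of the mass outbound to $y$ that is now at $y$, the amount $(1-\zeta)\delta_t(y)_+$ becomes following and the rest becomes returning. Outbound mass that has not arrived after $2D$ steps also becomes returning.
4. Following mass $(1-\zeta)\delta_t(y)_-$ at each $y$ becomes returning.

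A following learner then draws its action from $q_t$ conditioned on its state. A parked learner, or a returning learner at $s_\circ$, plays $a_\circ$. Otherwise the learner uses a policy of least expected hitting time for its destination, which is $s_\circ$ when returning.

If these changes are feasible, induction shows that the following mass has state–action measure $(1-\zeta)q_t$ in every round. This gives the reward bound, so it remains to check feasibility.

Step 4 is feasible because $\delta_t(y)_-\le(q_{t-1}P)(y)$.

For step 3, let $\tau_y$ be the travel time from $s_\circ$ to $y$. Markov's inequality gives $\mathbb P(\tau_y\le2D)\ge1/2$. The arriving mass is therefore
$$\sum_{j=0}^{2D}\mathbb P(\tau_y=j)\,\phi_{t-j}(y)\ge\delta_t(y)_+.$$

Step 2 needs mass at most $2\varepsilon$ by (1), and needs none until after round $N+2D\lambda$. At that step, the following mass is at most $1-\zeta$ and the outbound mass is at most $4D\varepsilon$. In any one round, the mass that becomes returning is at most
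$$\sum_y\max_{0\le j\le2D}\phi_{t-j}(y)+\varepsilon\le3\varepsilon.$$
A return is still unfinished after $j$ steps with probability at most $2^{-\lfloor j/(2D)\rfloor}$. Including the initial return, the returning mass is thus at most $12D\varepsilon+2^{-\lambda}$. The parked mass is at least $\zeta-16D\varepsilon-1/N\ge2\varepsilon$, as required. ∎

### B.7 Proof of Lemma 7

We may assume that $V\le N$ and that some delay law has cost at most $V$.

We use the following standard facts about regularized leaders (Shalev-Shwartz 2012). Let $\Psi$ be $1$-strongly convex on a compact convex set, and let the $F_b$ be linear and $L$-Lipschitz. If $w^b$ maximizes $\eta\sum_{j\le b}F_j-\Psi$, then for every $w$,
$$\|w^b-w^{b-1}\|\le\eta L,\qquad\sum_b\big(F_b(w)-F_b(w^b)\big)\le\frac{\max\Psi-\min\Psi}\eta.\tag{8}$$

**One delay law.** Fix $\beta$ of cost at most $V$, and let $B$ attain the minimum in Definition 4. On the set of flows, use
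$$\|w\|^2=\sum_v\|w_v\|_1^2,\qquad\Psi(w)=\sum_{v,s,a}w_v(s,a)\log w_v(s,a).$$
Negative entropy is $1$-strongly convex in $\ell_1$ on the simplex, so $\Psi$ is $1$-strongly convex in this norm. Its range is at most $2N\log(SA)$.

Split the phase into at most $2N/B$ blocks of length $B$, the last possibly shorter. Let $F_b(w)=\sum_{t\in b}\langle r_t,(\beta*w)_t\rangle$. For every signed sequence $x$, Cauchy–Schwarz gives
$$\sum_{t\in b}\|(\beta*x)_t\|_1\le B\sigma_B\|x\|.\tag{9}$$
So (8) applies with $L=B\sigma_B$. Take $\eta=\sqrt{N/V}$, and set $w^b=w^0$ for $b<0$.

If $t$ is the $j$th round of block $b$, define
$$\widetilde w^t=w^{b-3}+\frac jB\big(w^{b-2}-w^{b-3}\big),\qquad q_t^\beta=(\beta*\widetilde w^t)_t.$$
This is known at least $B\ge8D$ rounds in advance. The difference $w^b-\widetilde w^t$ combines three consecutive increments of the leader, with coefficients in $[0,1]$. By (8) and (9), every flow $w$ satisfies
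$$\sum_t\langle r_t,(\beta*w)_t-q_t^\beta\rangle\le\frac{2N\log(SA)}\eta+6\eta NB\sigma_B^2\le\big(2\log(SA)+6\big)\sqrt{VN}.\tag{10}$$

Since $\widetilde w^{t-1}$ is a flow, the defect $\delta_t^\beta$ of $q^\beta$ in block $b$ is the state marginal of $B^{-1}\big(\beta*(w^{b-2}-w^{b-3})\big)_t$.

An interval $W$ as in (1) meets at most two blocks. Moreover, $\beta(t-v)\le\beta^*(t'-v)$ for all $t,t'\in W$. Cauchy–Schwarz gives
$$\sum_y\max_{t\in W}|\delta_t^\beta(y)|\le2\eta\sigma_B\|\beta^*\|_2\le\frac2D\sqrt{\frac VN}.\tag{11}$$
On $W$, each $\widetilde w^t$ is dominated by the sum of three fixed flows. Hence
$$\sum_y\max_{t\in W}\bar q_t^\beta(y)\le3\|\beta^*\|_1\le\frac{3V}D.\tag{12}$$

**All delay laws.** Put $\eta'=1/\sqrt{VN}\le1/D$. Over the delay laws of cost at most $V$, use the weights
$$p_t(\beta)\propto\exp\Big(\eta'\sum_{N\le v\le t-4D}\langle r_v,q_v^\beta\rangle\Big).$$
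Each weight changes by a factor of at most $e^{\eta'}$ per round. Without the lag of $4D$ rounds, exponential weights has regret at most $\log(N^m)/\eta'+\eta'N$. The lag adds $O(\eta'DN)$. The total is $\widetilde O(\sqrt{VN})$.

Finally, let
$$\chi_t=\min\big\{1,\ \eta'\big(t-N-2D(\lambda+1)\big)_+\big\},\qquad c_t(\beta)=\chi_tp_t(\beta),\qquad q_t=\sum_\beta c_t(\beta)\,q_t^\beta.$$
The factor $\chi_t$ loses at most $2D(\lambda+1)+1+1/\eta'$ reward. The sequence $q$ has the lookahead and initial zeros required by Lemma 6. Its defect is
$$\delta_t=\sum_\beta\Big(c_{t-1}(\beta)\,\delta_t^\beta+\big(c_t(\beta)-c_{t-1}(\beta)\big)\bar q_t^\beta\Big).$$
We have $|c_t(\beta)-c_{t-1}(\beta)|\le C\eta'p_t(\beta)$, and each weight varies by at most a constant factor on $W$. Thus (11) and (12) give (1) with $\varepsilon=C\sqrt{V/N}/D$.

Lemma 6 then loses a further $O(\sqrt{VN})$. Adding (10) and the aggregation losses proves the lemma. ∎

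### B.8 Proof of Theorem 3

Extend the rewards by zeros to complete the last phase. Phases with $N<C_0DS$ cost at most $\min\{T,2C_0DS\}$ in total. In every later phase, apply Lemma 7 with $V$ equal to the bound in Lemma 5(1). The phase regret is $\widetilde O(\sqrt{DSN})$, and summing gives $\widetilde O(\sqrt{DST})$.

For the lazy bound, we also need the phases with $C_0D\sqrt S\le N<C_0DS$. The proof of Lemma 5(2) uses the size of $N$ only through $N\ge C_0D$ and through the two estimates $\mu\le N^2$ and $mS/N^3\le1/N$. In these phases $S\le N^2$, so $\log S\le2\lambda$ and $\mu\le N^3$. Take $h=7\lambda$, and replace the threshold $N^{-3}$ in B.4 by $N^{-4}$. The exceptional probability is then $mS/N^4\le1/N$, and (4) has modulus at most $N^{-7}N^{3/2}N^4\le1/2$. The rest of the proof is unchanged, so Lemma 5(2) holds for all $N\ge C_0D\sqrt S$.

Lemma 7 now gives regret $\widetilde O(S^{1/4}\sqrt{DN})$ in each such phase. The earlier phases cost at most $\min\{T,2C_0D\sqrt S\}=O(S^{1/4}\sqrt{DT})$. Summing proves the lazy bound.

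Finally, let $T\ge S^{12}$. If $D\ge S$, then $\Gamma\ge DS$ and the first bound suffices. If $D<S$, use the first strategy in phases with $N<S^{11}$. These cost
$$\widetilde O\big(\sqrt{DS^{12}}\big)=\widetilde O(\sqrt{ST})$$
in total. In the remaining phases with $N\ge C_0DS$, use Lemma 5(3) and Lemma 7. Their regrets sum to $\widetilde O(\sqrt{\Gamma T})$. Any other phases cost $O(DS)=O(\sqrt{ST})$. ∎
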